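# Risk Premia When Only Some Test Assets Follow a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Test asset selection rests on the idea that a factor model needs to work only on a well-chosen subset of assets. Existing inference after selection nonetheless imposes the model on the whole universe. We assume instead that an unknown subset of $N_0$ out of $N$ assets follows an approximate $p$-factor model and contains a diversified hedge for the factor of interest. The other assets may have any correlation structure and any number of further factors, priced or not. We require $T$ i.i.d. sub-Gaussian observations, measurement error uncorrelated with returns, and a stochastic discount factor close to a portfolio whose gross leverage has a known bound.

Under these conditions we construct a risk premium estimator that is asymptotically normal at rate $\sqrt T$ whenever $(p/\sqrt T+\sqrt T/N_0)\log^{7/2}(NT)\to0$. It needs no rank or separation condition and no knowledge of $p$ or $N_0$. If the $p$ factors price all assets, the exponent $7/2$ falls to $2$. Conversely, in large enough universes no estimator has this limit uniformly if $N_0=O(\sqrt T)$ or $p\ge\sqrt T$. With $N_0\asymp T$, fixed $p$ and no pricing errors, the largest admissible universe has $\log N$ of order $T^{1/4}$, up to a factor $\sqrt{\log T}$. The estimator takes superpolynomial time, and we give evidence that this is unavoidable.

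**Key words:** test assets, weak factors, risk premium, stochastic discount factor, list decoding, Reed–Muller codes

## 1 Introduction

Whether a risk premium can be estimated depends on the test assets. Giglio, Xiu and Zhang (2021), henceforth GXZ, observe that a factor can be weak in a large universe and strong in part of it. Their supervised principal component analysis (SPCA) searches for that part. A researcher who knew the right subset could discard all other assets and would need no factor model for them.

The theory of SPCA asks for much more. A fixed number of factors must account for all strong comovement in the universe and must price every asset. The central limit theorem also needs at least as many observed factors as latent ones, and gaps in the ranking of assets. A universe of anomaly portfolios, with its near duplicates and its many local factors, need not look like this. This paper asks whether valid inference survives when only the unknown subset has a factor structure.

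We show that it does, for i.i.d. sub-Gaussian data with measurement error uncorrelated with returns. The subset must contain a diversified hedge for the factor. The stochastic discount factor (SDF) must be close to a portfolio with a known bound on gross leverage. The correlations among the discarded assets, and between them and the subset, are otherwise unrestricted.

The main obstacle is the number of possible cross-sections. A search over all $\binom{N}{N_0}$ of them overfits. Our starting point is that they generate few distinct factors. For any second-moment matrix, a single list of $\exp(O(\log^2(NT)))$ portfolios approximates every diversified portfolio of every subset with a bounded number of factors. The squared error is $O(N_0^{-1/2}+T^{-1})$, and longer lists are more accurate (Theorem 1).

The procedure follows from this fact. We guess about $\log N$ small portfolios, which we call anchors. For each asset we take the median of its cross-moments with the anchors, and we solve a linear program for a portfolio that matches these medians. Each guess yields one candidate. On fresh data we select the candidate that best hedges the factor and the one that best approximates the SDF. We then combine the two in a moment condition that is insensitive to small errors in either.

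The hedge has squared error $o_p(T^{-1/2})$ when $p\ll\sqrt T\ll N_0$, up to logarithms (Theorem 2). This yields a central limit theorem with a feasible standard error (Theorem 3). Without pricing errors, the asymptotic variance is the one that GXZ obtain under their global model.

Theorem 4 shows that the conditions are close to necessary. If $p$ and $N_0$ are powers of $T$, and the universe is sufficiently large but polynomial in $T$, such inference is possible exactly when $p\ll\sqrt T\ll N_0$. The squared logarithm is also real. A universe built from a Reed–Muller code defeats every estimator once $N_0=O(T)$ and $\log N\ge 5T^{1/4}\sqrt{\log T}$.

These results concern what the data can reveal. The estimator enumerates its candidates and is not a practical replacement for SPCA. Under their global model, GXZ also allow serial dependence and larger $N$, which we do not.

The paper belongs to the literature on weak and omitted factors that includes Kan and Zhang (1999), Kleibergen (2009), Lettau and Pelger (2020), Giglio and Xiu (2021), and Anatolyev and Mikusheva (2022). Those papers either observe the priced factors or impose a factor structure on all test assets. The closest work is GXZ, whose screening step goes back to Bair et al. (2006).

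Our last step is cross-fitted debiasing, as in Chernozhukov et al. (2018). Feng, Giglio and Xiu (2020) use related ideas in asset pricing. Bradic et al. (2019) show that root-$T$ inference under approximate sparsity requires a sparsity index above $1/2$. Bounded leverage guarantees only the index $1/2$, so their positive results do not apply. A hidden factor structure is a different way past that boundary. Parts (a) and (b) of Theorem 4 use sparse priors of the kind common in that literature.

Returning a list of candidates is the idea of list-decodable estimation (Charikar, Steinhardt and Valiant, 2017). Chen et al. (2025) obtain high accuracy from quasi-polynomial lists when the inliers are independent Gaussian samples. Theorem 1 is deterministic, uses one eigenvalue bound, and allows the subset to be an exponentially small fraction of the universe.

Several tools are borrowed. The proof of Theorem 1 uses the median-of-means device, a program modeled on the Dantzig selector (Candès and Tao, 2007), and a version of Maurey's lemma (Pisier, 1981) in the spirit of Bansal's (2019) rounding. Enumeration of small seed sets, and the matching low-degree analysis, appear in the work of Ding et al. (2019) on sparse PCA. The arrangement of polynomials along lines in Theorem 4 comes from low-degree testing (Rubinfeld and Sudan, 1996).

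Section 2 presents the model, the estimator and the results, and Section 3 concludes. The appendix contains the assumptions and all proofs.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_{\rm MAX}$ for the largest absolute entry. A portfolio is a vector $w\in\mathbb R^N$, and its leverage is $\|w\|_1$. For $I\subset[N]$, $A_{[I]}$ collects the rows in $I$ and $A_{[I,I]}$ is the principal submatrix. The $j$th largest eigenvalue is $\lambda_j(\cdot)$, taken to be zero if $j$ exceeds the dimension. The vector of ones is $\iota$. For a random variable, $\|X\|_{L^2}^2={\rm E}X^2$, and $\|X\|_{\psi_2}$ is the sub-Gaussian norm.

Limits are taken as $T\to\infty$, and $N$, $N_0$, $p\ge1$ and all parameters may depend on $T$. Constants hidden in $\lesssim$ and $\lesssim_p$ depend only on the constants $K$ and $L$ below. Throughout,
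$$\ell=\log(NT).$$

### 2.2 Model Setup

We observe excess returns $r_t\in\mathbb R^N$ and a scalar factor $g_t$, with
$$r_t=\alpha+\beta\gamma+\beta v_t+u_t,\qquad g_t=\xi+\eta^\intercal v_t+z_t. \tag{1}$$
The latent $v_t\in\mathbb R^p$, $u_t$ and $z_t$ have mean zero and are mutually uncorrelated. The covariance matrix $\Sigma_v$ is invertible, and the pricing errors have the form $\alpha=\Sigma_ub$. Then
$$m_t=1-\gamma^\intercal\Sigma_v^{-1}v_t-b^\intercal u_t \tag{2}$$
satisfies ${\rm E}(m_tr_t)=0$. The parameter of interest is the risk premium
$$\gamma_g=-{\rm Cov}(m_t,g_t)=\eta^\intercal\gamma .$$

Assumption A.1 says that the data are i.i.d. and sub-Gaussian. Assumption A.2 says that there is an unknown set $I_0$ of $N_0$ assets with $\|(\Sigma_u)_{[I_0,I_0]}\|\le K$, and that there are portfolios $w_g,w_m$ supported on $I_0$ with
$$\beta^\intercal w_g=\eta,\qquad N_0\|w_g\|_{\rm MAX}\le L, \tag{3}$$
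$$\beta^\intercal(w_m+b)=\Sigma_v^{-1}\gamma,\qquad N_0\|w_m\|_{\rm MAX}+\|b\|_1\le L. \tag{4}$$
Thus $w_g$ hedges $g_t$, and $w_m+b$ replicates the SDF, each up to diversifiable risk.

With $p$ fixed and bounded parameters, (3) and (4) follow from GXZ's condition $\lambda_p(\beta_{[I_0]}^\intercal\beta_{[I_0]})\gtrsim N_0$ whenever $\|b\|_1\lesssim1$. To see this, apply $\beta_{[I_0]}(\beta_{[I_0]}^\intercal\beta_{[I_0]})^{-1}$ to the required exposures.

GXZ assume in addition that $b=0$ and $\|\Sigma_u\|\lesssim1$. Here $\|\Sigma_u\|$ may be of order $N$. The vector $u_t$ may contain any number of factors, and these may be priced through $b$.

### 2.3 Limitations of Existing Estimators

One unpriced factor outside $I_0$ is enough to invalidate inference based on SPCA. Recall that SPCA keeps the $qN$ assets with the largest absolute covariance with $g_t$, extracts a principal component, projects it out, and repeats. It stops when the screening cutoff falls below a threshold $c$.

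**Proposition 1.** *Let $N=2N_0$, and let $(c,q)$ satisfy GXZ's tuning conditions, so that $c\to0$, $c\sqrt{T/\ell}\to\infty$ and $qN/N_0\to0$. There is a Gaussian model satisfying Assumptions A.1 and A.2, with $p=1$, $\eta=1$ and $b=0$, in which $\sqrt T(\widehat\gamma_g^{SPCA}-\gamma_g)\to-\infty$ in probability.*

The Lasso needs no factor structure, but bounded leverage guarantees only a squared error of order $\sqrt{\log N/T}$ (GXZ, Theorem 5(b)). The bias of a debiased estimator is the product of the errors in the hedge and in the SDF. The resulting bound is again $\sqrt{\log N/T}$, which exceeds the standard error. Theorem 4(b) shows that no method can repair this using bounded leverage alone.

### 2.4 A Short List of Candidate Factors

The list is computed from second moments of returns and does not use $g_t$.

**Algorithm 1 (Candidate Portfolios).**
*Inputs: a positive semidefinite $N\times N$ matrix $G$, the bound $L$, and integers $1\le s\le T$.*

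- *S1. Call a portfolio an anchor if it has at most $s$ nonzero weights, all multiples of $L/(sT)$, and leverage at most $L$. Let $J$ be the smallest odd integer above $\log_2N$.*
- *S2. For each $J$-tuple of anchors $(a_1,\dots,a_J)$, let $y$ be the entrywise median of $Ga_1,\dots,Ga_J$.*
- *S3. For each such $y$, record one minimizer of $\|Gx-y\|_{\rm MAX}$ over $\|x\|_1\le L$.*

*Output: the set $\mathcal W_s$ of recorded portfolios.*

**Theorem 1.** *Suppose that $\max_jG_{jj}\le\kappa^2$. Then $\log|\mathcal W_s|\le Js\log(3NT^2)\lesssim s\ell^2$. Moreover, let $p\ge0$ be an integer with $s\ge4p+4$. For every nonempty $I\subset[N]$ and every $w$ supported on $I$ with $|I|\,\|w\|_{\rm MAX}\le L$,*
$$\min_{x\in\mathcal W_s}(x-w)^\intercal G(x-w)\le32L^2\kappa\sqrt{\frac{\lambda_{p+1}(G_{[I,I]})}{s|I|}}+\frac{4L^2\kappa^2}{T}. \tag{5}$$

A portfolio of $s$ assets retains idiosyncratic variance of order $1/s$, so an anchor is itself a poor proxy for $w$. Its cross-moment with a given asset is typically much more accurate, because one asset cannot be strongly correlated with the errors of many members of $I$. The median removes the exceptions, such as duplicates of the assets in an anchor. Step S3 then turns accurate cross-moments into an accurate portfolio.

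### 2.5 Recovery of the Hedging Portfolio and the SDF

For simplicity, let $T$ be a multiple of six.

**Algorithm 2 (Risk Premium).**
*Inputs: the data, the bound $L$, and a cap $S$, equal to $T$ unless stated otherwise. Split the sample into halves and each half into three equal blocks. Carry out S1–S4 for each half.*

- *S1. Let $G$ be the average of $r_tr_t^\intercal$ on the first block. Compute $\mathcal W_1,\dots,\mathcal W_S$.*
- *S2. On the second block, minimize over each $\mathcal W_s$ two criteria: the sample variance of $g_t-x^\intercal r_t$, and the sample mean of $(1-x^\intercal r_t)^2$. Also minimize the second criterion over $\|x\|_1\le L$.*
- *S3. On the third block, compare the minimizers of each criterion by that same criterion. Call the winners $\widehat w_g$ and $\widehat w_m$.*
- *S4. For $t$ in the other half, set $\widehat h_t=\widehat w_g^\intercal r_t$ and $\widehat n_t=1-\widehat w_m^\intercal r_t$.*

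*Outputs: with $\widehat m_t=\widehat n_t/(T^{-1}\sum_{t'}\widehat n_{t'})$,*
$$\widehat\alpha_g=\frac1T\sum_t\widehat m_t(g_t-\widehat h_t),\qquad\widehat\gamma_g=\bar g-\widehat\alpha_g,$$
$$\widehat\Phi=\frac1T\sum_t\big[g_t-\bar g-\widehat m_t(g_t-\widehat h_t-\widehat\alpha_g)\big]^2.$$

For an independent observation, define the out-of-sample errors
$$D_g=\eta^\intercal(\gamma+v)-\widehat w_g^\intercal r,\qquad D_m=1-\widehat w_m^\intercal r-m/{\rm E}(m^2).$$
Their norms are computed with the estimated weights held fixed. Let
$$\rho=\left(\frac{\ell^2}{T(N_0\wedge T)}\right)^{1/3}+\frac{p\ell^2}{T}+\frac1{N_0}.$$

**Theorem 2.** *Under Assumptions A.1 and A.2,*
$$\|D_g\|_{L^2}^2\lesssim_p\rho,\qquad\|D_m\|_{L^2}^2\lesssim_p\sqrt{\ell/T}+1/N_0.$$
*If $b=0$, then also $\|D_m\|_{L^2}^2\lesssim_p\rho$. For a cap with $4p+8\le S\le T$, the same bounds hold after adding $(S(N_0\wedge T))^{-1/2}$ to $\rho$.*

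With $p$ fixed, $N_0\gtrsim T$ and $N$ polynomial in $T$, the rate $\rho$ is $(\log T/T)^{2/3}$. The Lasso bound is $(\log T/T)^{1/2}$.

### 2.6 Asymptotic Inference on Risk Premia

Define
$$\psi_t=\eta^\intercal v_t+(1-m_t)z_t,\qquad\Phi={\rm E}\psi_t^2,\qquad\Delta=\frac p{\sqrt T}+\frac{\sqrt T}{N_0}.$$

**Theorem 3.** *Suppose that Assumptions A.1 and A.2 hold, and that either*

*(i) $\ell^{7/2}\Delta\to0$, or*

*(ii) $b=0$ and $\ell^2\Delta\to0$.*

*Then*
$$\sqrt T(\widehat\gamma_g-\gamma_g)=\frac1{\sqrt T}\sum_{t=1}^T\psi_t+o_p(1),\qquad\widehat\Phi-\Phi\xrightarrow{p}0. \tag{6}$$
*If $\Phi$ is bounded away from zero, then $\sqrt T(\widehat\gamma_g-\gamma_g)/\widehat\Phi^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

The theorem holds along every sequence of models, so the resulting confidence intervals are uniformly valid. A single observed factor suffices, however many latent factors there are within the stated range. Several observed factors can be handled one at a time, and (6) gives their joint limit.

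When $b=0$, we have $\psi_t=\eta^\intercal v_t+z_t\gamma^\intercal\Sigma_v^{-1}v_t$. In that case $\Phi$ is the variance in Theorem 2 of GXZ, specialized to i.i.d. data. Giving up the factor structure outside $I_0$ then has no first-order cost.

### 2.7 The Limits of Test Asset Selection

Fix $K\ge12$ and $L\ge2$. Let $\mathcal P$ be the class of Gaussian models with at most $p$ factors that satisfy Assumptions A.1 and A.2 and have $1\le\Phi\le K$. We say that *standard inference is possible* on a class if some estimator satisfies $\sqrt T(\widetilde\gamma_g-\gamma_g)/\Phi^{1/2}\xrightarrow{d}\mathcal N(0,1)$ along every sequence of models in it.

**Theorem 4.** *Standard inference is impossible on $\mathcal P$, and even on its subclass with $b=0$, in each of the following cases:*

*(a) $N_0=O(\sqrt T)$ and $N\ge T^2$;*

*(b) $p\ge\sqrt T$ and $N\ge T^2N_0$;*

*(c) $N_0=O(T)$ and $\log N\ge5T^{1/4}\sqrt{\log T}$.*

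*It is also impossible if*

*(d) $N_0=O(T)$, $N\ge2N_0$, and $\mathcal P$ is enlarged by replacing (4) with ${\rm Var}(m_t)\le K$.*

Theorems 3 and 4 together give two boundaries.

**Corollary 1.**

*(i) Let $p=\lceil T^{a_1}\rceil$ and $N_0=\lceil T^{a_2}\rceil$ with $a_1,a_2\ge0$. Let $N$ lie between $T^2N_0$ and a fixed power of $T$. Standard inference is possible on $\mathcal P$ if and only if $a_1<1/2<a_2$.*

*(ii) Let $p$ be fixed and $N_0\asymp T$. On the subclass with $b=0$, standard inference is possible if $\log N=o(T^{1/4})$ and impossible if $\log N\ge5T^{1/4}\sqrt{\log T}$.*

Under the global model and rank condition of GXZ, $\log N$ may be almost of order $T$ when $N_0\asymp T$. Part (ii) measures how much of that range is lost without them.

We close with computation. Algorithm 2 solves $\exp(O(S\ell^2))$ linear programs. Suppose that $p$ is fixed and $N_0\gtrsim T$. By the last statement of Theorem 2, the proof of Theorem 3 goes through if $S/\ell\to\infty$ in case (i), or if $S\to\infty$ in case (ii). Quasi-polynomial time therefore suffices. The next result suggests that polynomial time does not.

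**Proposition 2.** *Suppose that $N\to\infty$, $N\ge N_0^3$ and $\log^2N\le T$. There is a model $P_0\in\mathcal P$ with $\gamma_g=1$, and a mixture $P_1$ of models in $\mathcal P$ with $\gamma_g=1+T^{-1/2}$, all with one factor and $b=0$, such that*
$$|{\rm E}_1F-{\rm E}_0F|\le o(1)\,{\rm Var}_0(F)^{1/2}$$
*uniformly over polynomials $F$ in the data of degree at most $c_0\log^2N$. Here $c_0>0$ is an absolute constant.*

Under the conditions of Theorem 3, a test based on $\widehat\gamma_g$ has nontrivial power against this alternative. Failure of low-degree polynomials is commonly taken as evidence of computational hardness (Kunisky, Wein and Bandeira, 2019), but it does not prove hardness.

## 3 Conclusions

With i.i.d. sub-Gaussian data, orthogonal measurement error and an SDF of bounded leverage, inference on a risk premium needs a factor structure only on an unknown subset of the test assets. The reason is that any universe contains few distinct factors, however many subsets it has. Up to logarithms, the subset must have more than $\sqrt T$ assets and fewer than $\sqrt T$ factors.

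We have not treated serial dependence or an unknown leverage bound. We do not claim that the rate in Theorem 2 is optimal. The largest admissible $N$ also remains open when $N_0$ and $T$ are of different orders.

## A Model Assumptions

The constants $K$ and $L$ do not depend on $T$. Only $L$ is used by the estimator.

**Assumption A.1.** *The vectors $(r_t,v_t,g_t)$ are i.i.d. and follow (1), with the moment conditions stated there and $\alpha=\Sigma_ub$. Every affine function $X$ of $(r_t,v_t,g_t)$ satisfies $\|X\|_{\psi_2}\le K\|X\|_{L^2}$. In addition, $\max_j{\rm E}r_{jt}^2\le K$ and ${\rm Var}(g_t)\le K$.*

The tail condition holds for every Gaussian distribution, including singular ones.

**Assumption A.2.** *There is a set $I_0\subset[N]$ with $|I_0|=N_0$ and $\|(\Sigma_u)_{[I_0,I_0]}\|\le K$. There are portfolios $w_g$ and $w_m$, supported on $I_0$, that satisfy (3) and (4).*

## B Mathematical Proofs

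### B.1 Proof of Proposition 1

Let $v,\varepsilon,z,u_1,\dots,u_{N_0}$ be independent standard normal variables. Put $\delta^2=c/2$, $x=1+v+\delta\varepsilon$ and $g=v+z$. The assets in $I_0$ have returns $1+v+u_i$, and each of the other $N_0$ assets has return $2x$. The assumptions hold with equal weights $w_g=w_m$, and $\gamma_g=1$.

The sample covariances of the assets with $g$ and with $x$ are uniformly within $O_p(\sqrt{\ell/T})=o_p(c)$ of their population values. The covariance with $g$ is $1$ on $I_0$ and $2$ outside it. With probability tending to one, the first step therefore selects only copies of $2x$. Its contribution to the estimate is
$$\bar x\,\widehat{\rm Cov}(g,x)/\widehat{\rm Var}(x)=(1+\delta^2)^{-1}+O_p(T^{-1/2}).$$

After $x$ is projected out, the covariances with $g$ are zero outside $I_0$ and $\delta^2/(1+\delta^2)+o_p(c)$ on $I_0$. All are below $c$, so the algorithm stops. Its error is $-c/2+o_p(c)$, and $c\sqrt T\to\infty$. ∎

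### B.2 Proof of Theorem 1

There are at most $(N(2sT+1))^s\le(3NT^2)^s$ anchors. This gives the bound on $|\mathcal W_s|$.

*Step 1: a random anchor.* Fix $I$ and $w$. Put $n=|I|$, $\lambda=\lambda_{p+1}(G_{[I,I]})$ and $k=s-2p-2\ge s/2$. Write $G=XX^\intercal$, where $X$ has rows $X_j^\intercal$ with $\|X_j\|\le\kappa$.

Let the columns of $B$ be the leading $p\wedge n$ eigenvectors of $G_{[I,I]}$. Then $U=(\mathbb I_n-BB^\intercal)X_{[I]}$ has $\|U\|^2=\lambda$. Identify portfolios supported on $I$ with vectors in $\mathbb R^n$. Let $\mathcal A$ be the compact set of such portfolios $a$ with at most $s$ nonzero weights, $\|a\|_1\le L$ and $B^\intercal a=B^\intercal w$. For $a\in\mathcal A$ and every $j\in[N]$,
$$(G(a-w))_j=(a-w)^\intercal UX_j,\qquad\|UX_j\|^2\le\lambda\kappa^2.$$

Let $\pi$ be any probability vector on $[N]$, and put $C=\sum_j\pi_jUX_jX_j^\intercal U^\intercal$. Then ${\rm tr}\,C\le\lambda\kappa^2$. Lemma 1 gives an $a\in\mathcal A$ with
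$$\sum_j\pi_j(G(a-w))_j^2\le\frac{2L}{k}\cdot\frac Ln\,\lambda\kappa^2\le\tau^2,\qquad\tau:=2L\kappa\sqrt{\frac{\lambda}{sn}}.$$

Apply the minimax theorem to $\pi$ and the convex hull of the vectors $((G(a-w))_j^2)_{j\le N}$, $a\in\mathcal A$. It yields a random $a\in\mathcal A$ with
$${\rm E}(G(a-w))_j^2\le\tau^2\quad\text{for all }j\in[N].$$

*Step 2: medians.* Draw $J$ independent copies $a_1,\dots,a_J$. For a fixed $j$, each has $|(G(a_i-w))_j|>4\tau$ with probability at most $1/16$. More than half of them do so with probability at most $2^J16^{-J/2}=2^{-J}<1/N$. Hence, for some realization, the entrywise median of the $Ga_i$ is within $4\tau$ of $Gw$ in every coordinate.

Round the weights of these portfolios toward zero to multiples of $L/(sT)$. They become anchors, and each moves by at most $L/T$ in $\|\cdot\|_1$. The corresponding median satisfies
$$\|y-Gw\|_{\rm MAX}\le\epsilon:=4\tau+L\kappa^2/T.$$

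*Step 3: the linear program.* Since $w$ is feasible in S3, the recorded $x$ has $\|Gx-y\|_{\rm MAX}\le\epsilon$. Therefore
$$(x-w)^\intercal G(x-w)\le\|x-w\|_1\|G(x-w)\|_{\rm MAX}\le4L\epsilon,$$
which is (5). ∎

### B.3 Proof of Theorem 2

*Step 1: population quantities.* Put $f=\gamma+v$, $M={\rm E}m^2\ge1$ and $n=m/M$. Let $\mathcal L$ be the linear span of the entries of $r$ and $f$. By (1) and (2),
$${\rm E}(mX)=0\quad\text{for all }X\in\mathcal L. \tag{7}$$
By (4), $m=1-w_m^\intercal\beta v-b^\intercal(r-{\rm E}r)$. Since ${\rm Var}(w_m^\intercal\beta v)\le{\rm Var}(w_m^\intercal r)$, this gives $M\le1+KL^2$. It also shows that $m+w_m^\intercal\beta f+b^\intercal r$ is constant. Multiplying by $m$ and using (7) identifies the constant as $M$. Thus
$$n=1-(w_m^\intercal\beta f+b^\intercal r)/M.$$
For $X\in\mathcal L$, (7) gives ${\rm E}X=-{\rm Cov}(m,X)$, and hence
$${\rm Var}(X)\le\|X\|_{L^2}^2\le M\,{\rm Var}(X). \tag{8}$$

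Define $D_g(x)=\eta^\intercal f-x^\intercal r$ and $D_m(x)=1-x^\intercal r-n$. Both belong to $\mathcal L$. Put $w_*=(w_m+b)/M$, so that $\|w_*\|_1\le L$. Up to additive constants, $D_g(w_g)=-w_g^\intercal u$ and $D_m(w_*)=-w_m^\intercal u/M$. Each has variance at most $KL^2/N_0$. By (8),
$$\|D_g(w_g)\|_{L^2}^2+\|D_m(w_*)\|_{L^2}^2\lesssim1/N_0. \tag{9}$$

In particular, $D_g(x)$ and $D_m(x)$ are bounded in $L^2$ on $\|x\|_1\le L$. In proving each bound we may therefore assume that its right side is below a small constant.

*Step 2: the list contains a good portfolio.* We use the matrix deviation inequality of Liaw et al. (2017). If $A$ has $T_1$ independent rows with ${\rm E}A_iA_i^\intercal=\mathbb I$ and sub-Gaussian norm at most $K$, then for every bounded set $\mathcal X$,
$${\rm E}\sup_{x\in\mathcal X}\big|\|Ax\|-\sqrt{T_1}\|x\|\big|\le CK^2\,{\rm E}\sup_{x\in\mathcal X}|Z^\intercal x|,$$
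where $Z$ is standard normal.

Take $T_1=T/6$, and let the rows be the values on the first block of an orthonormal basis of the affine functions of $(r,v)$. For the functions $\{x^\intercal r:\|x\|_1\le1\}$, the Gaussian supremum is $O(\sqrt\ell)$. For $\{x^\intercal u_{[I_0]}:\|x\|\le1\}$, it is at most $\sqrt{KN_0}$. Let $U_0$ be the $N_0\times T_1$ matrix of errors on $I_0$. We obtain
$$\sup_{\|x\|_1\le1}\Big|\sqrt{x^\intercal Gx}-\|x^\intercal r\|_{L^2}\Big|\lesssim_p\sqrt{\ell/T},\qquad\|U_0\|^2/T_1\lesssim_p1+N_0/T. \tag{10}$$

The first bound gives $\max_jG_{jj}\lesssim_p1$. The return matrix on $I_0$ differs from $U_0$ by a matrix of rank at most $p+1$. The second bound therefore gives $\lambda_{p+2}(G_{[I_0,I_0]})\lesssim_p1+N_0/T$.

Apply Theorem 1 with $p+1$ in place of $p$, and then use (9) and (10). For any deterministic $s$ with $4p+8\le s\le S$,
$$\min_{x\in\mathcal W_s}\|D_g(x)\|_{L^2}^2\lesssim_p\frac1{\sqrt{s(N_0\wedge T)}}+\frac\ell T+\frac1{N_0}. \tag{11}$$
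If $b=0$, then $w_*$ is supported on $I_0$ and $N_0\|w_*\|_{\rm MAX}\le L$. In that case (11) also holds for $D_m$.

*Step 3: selection.* We have
$$g-x^\intercal r={\rm const}+z+D_g(x),\qquad1-x^\intercal r=n+D_m(x),$$
with ${\rm Cov}(z,D_g(x))=0$ and ${\rm E}(nD_m(x))=0$. Lemma 2 thus applies to both criteria, conditionally on the earlier blocks. For the first criterion, (8) converts variances into squared norms.

Up to constant factors, selection within $\mathcal W_s$ adds $s\ell^2/T$ to (11). Selection among at most $T+1$ candidates on the third block adds $\log T/T$. Take $s=S\wedge s_*$, where
$$s_*=4p+8+\Big\lceil\big(T^2/(\ell^4(N_0\wedge T))\big)^{1/3}\Big\rceil.$$
Then $s\ell^2/T\lesssim\rho$ and $(s_*(N_0\wedge T))^{-1/2}\le\rho$. When $\rho$ is small, $s_*\le T$ and the size condition of Lemma 2 holds. This proves all the bounds that involve $\rho$.

*Step 4: general $b$.* By Bernstein's inequality, all first and second sample moments of returns on the second block have error $O_p(\sqrt{\ell/T})$, uniformly. The second criterion is therefore within $O_p(\sqrt{\ell/T})$ of its expectation, uniformly on $\|x\|_1\le L$. That expectation is $\|n\|_{L^2}^2+\|D_m(x)\|_{L^2}^2$.

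Comparing with $w_*$ and using (9), the minimizer over the ball has $\|D_m(x)\|_{L^2}^2\lesssim_p\sqrt{\ell/T}+1/N_0$. It is a candidate in S3, so Lemma 2 gives the same bound for $\widehat w_m$. ∎

### B.4 Proof of Theorem 3

Since $\sqrt T/(N_0\wedge T)\le\Delta$,
$$\sqrt T\rho\lesssim(\ell^2\Delta)^{1/3}+\ell^2\Delta.$$
In case (ii), Theorem 2 shows that both squared errors are $o_p(T^{-1/2})$. In case (i), it gives $\sqrt T\|D_m\|_{L^2}^2\lesssim_p\sqrt\ell$, so that
$$T\|D_g\|_{L^2}^2\|D_m\|_{L^2}^2\lesssim_p(\ell^{7/2}\Delta)^{1/3}+\ell^{5/2}\Delta\to0.$$
In either case, and for each half,
$$\|D_g\|_{L^2}+\|D_m\|_{L^2}=o_p(1),\qquad\|D_g\|_{L^2}\|D_m\|_{L^2}=o_p(T^{-1/2}). \tag{12}$$

Let $\alpha_g=\xi-\gamma_g$. On the evaluation half, $g_t-\widehat h_t-\alpha_g=z_t+D_{g,t}$ and $\widehat n_t=n_t+D_{m,t}$. Hence
$$\widehat n_t(g_t-\widehat h_t-\alpha_g)-n_tz_t=n_tD_{g,t}+D_{m,t}z_t+D_{m,t}D_{g,t}. \tag{13}$$

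Condition on the training half, so that these variables are i.i.d. The first term on the right has mean zero by (7). The second has mean zero because $z_t$ is orthogonal to all affine functions of $(r_t,v_t)$. The mean of the third is $o_p(T^{-1/2})$ by (12). By Assumption A.1, fourth moments are bounded by a constant times squared second moments, so (13) has variance $o_p(1)$. Its average over each half is therefore $o_p(T^{-1/2})$.

The average of $\widehat n_t$ is $1/M+o_p(1)$, and $M$ is bounded. The average of $n_tz_t$ is $O_p(T^{-1/2})$. It follows that
$$\widehat\alpha_g-\alpha_g=\frac1T\sum_tm_tz_t+o_p(T^{-1/2}).$$
Subtracting this from $\bar g-\xi=\eta^\intercal\bar v+\bar z$ gives the expansion in (6).

By conditional Markov inequalities, the sample fourth moments of $D_{g,t}$ and $D_{m,t}$ are $o_p(1)$. Those of $z_t$ and $m_t$ are $O_p(1)$. Hence $\widehat m_t-m_t$ and $g_t-\widehat h_t-\widehat\alpha_g-z_t$ have sample fourth moments $o_p(1)$. By Cauchy–Schwarz, the bracket in $\widehat\Phi$ differs from $\psi_t$ by a term with sample second moment $o_p(1)$.

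Finally, ${\rm E}\psi_t=0$ and ${\rm E}\psi_t^4\lesssim1$. The law of large numbers gives $\widehat\Phi-\Phi\xrightarrow{p}0$, and Lyapunov's theorem gives the normal limit. ∎

### B.5 Proof of Theorem 4

It suffices to find a model with premium $1$, and a mixture of models with a common premium $1+\epsilon$, such that $\epsilon\gtrsim T^{-1/2}$ and the laws of the samples merge in total variation. Indeed, convergence along every sequence is uniform convergence. Since $\Phi\le K$, standard inference would give the event $\{\widetilde\gamma_g\le1+\epsilon/2\}$ probability bounded above $1/2$ under the first law, and bounded below $1/2$ under the second. This is a contradiction.

*A common construction for (a)–(c).* Fix vectors $h_j$ with $\|h_j\|\le1$, at least $N_0$ of them zero. Any asset not specified below has $h_j=0$. Let
$$r_j=1+v_0+h_j^\intercal\varepsilon+\zeta_j,\qquad g=v_0+y, \tag{14}$$
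where $v_0,\zeta_1,\dots,\zeta_N$ are independent standard normal variables, independent of $(\varepsilon,y)$.

Under $P_0$, the vector $(\varepsilon,y)$ is standard normal. This is a one-factor model with $v=v_0$, $b=0$, $\gamma_g=1$ and $\Phi=2$. The set $I_0$ consists of assets with $h_j=0$.

For a unit vector $\phi$ and $\delta^2\le1/2$, define $P_\phi$ by
$$\varepsilon\sim\mathcal N(\delta\phi,\mathbb I),\qquad y=\delta\phi^\intercal(\varepsilon-\delta\phi)+z,\qquad z\sim\mathcal N(0,1-\delta^2),$$
with $z$ independent of $\varepsilon$. Put $v=v_0+\delta\phi^\intercal(\varepsilon-\delta\phi)$. Then $g=v+z$ and ${\rm E}r_j=1+\delta h_j^\intercal\phi={\rm Cov}(r_j,v)$. Thus (1) holds with $b=0$ and $m=1-v$. The premium is $\gamma_g=1+\delta^2$, and $\Phi=(1+\delta^2)(2-\delta^2)\in[2,3]$.

Suppose that there are at least $N_0$ assets such that
$$h_j^\intercal\phi=\delta,\quad\text{and the Gram matrix of the vectors }h_j-\delta\phi\text{ has norm at most }1. \tag{15}$$
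On any $N_0$ of them, $\beta_j=1$ and the error covariance has norm at most $2$. Assumption A.2 then holds with one factor and equal weights.

We now compute the likelihood ratio. Under every model $y$ is standard normal. Under $P_\phi$, given $y$, we have $\phi^\intercal\varepsilon\sim\mathcal N(\delta(1+y),1-\delta^2)$, and the rest of $\varepsilon$ is standard normal. By Mehler's formula, the one-period likelihood ratio is
$$\Lambda_\phi=\sum_{i\ge0}\delta^iH_i(1+y)H_i(\phi^\intercal\varepsilon),$$
where the $H_i$ are the orthonormal Hermite polynomials. For $t=\delta^2\phi^\intercal\widetilde\phi\in[0,1/2]$, the same formula gives
$${\rm E}_0(\Lambda_\phi\Lambda_{\widetilde\phi})={\rm E}\sum_{i\ge0}t^iH_i(1+y)^2={\rm E}\,\frac{e^{t(1+y)^2/(1+t)}}{\sqrt{1-t^2}}=\frac{e^{t/(1-t)}}{1-t}\le e^{4t}.$$

Let $\phi$ and $\widetilde\phi$ be independent draws from a prior on unit vectors with nonnegative entries. The $\chi^2$ divergence of the mixture from $P_0$ tends to zero, even if $\varepsilon$ is observed, provided that
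$${\rm E}\exp(4T\delta^2\phi^\intercal\widetilde\phi)\to1. \tag{16}$$

*(a)* Let $k=N_0\vee\lceil\sqrt T\rceil\asymp\sqrt T$ and $\delta^2=1/k$. Index the coordinates of $\varepsilon$ by $[k]\times[T]$. Create one asset with $h=e_{(i,a)}$ for each coordinate vector. For large $T$, $kT+N_0\le N$.

Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $[T]$, and put $\phi=k^{-1/2}\sum_ie_{(i,\omega_i)}$. The $k$ assets $(i,\omega_i)$ satisfy (15), with Gram matrix $\mathbb I_k-\iota\iota^\intercal/k$. Also, $\phi^\intercal\widetilde\phi=A/k$, where $A$ is binomial with parameters $k$ and $1/T$. Since $k^2\ge T$, the left side of (16) is at most ${\rm E}e^{4A}\le\exp(e^4k/T)\to1$.

*(b)* Let $k=\lceil\sqrt T\rceil\le p$. If $N_0<k$, use the construction in (a). Otherwise use the same prior and $\delta^2=1/k$, but create $N_0$ assets for each coordinate. This requires $kTN_0+N_0\le N$ assets, and (16) is unchanged.

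Under $P_\phi$, take as factors the $k$ demeaned variables $v_0+\varepsilon_{(i,\omega_i)}$. Their average is $v$, so $\eta=\Sigma_v^{-1}\gamma=\iota/k$ and $b=0$. Form $I_0$ from $n_i\ge\lfloor N_0/k\rfloor\ge N_0/(2k)$ assets of each type $(i,\omega_i)$. On $I_0$ the errors are the $\zeta_j$. The weights $1/(kn_i)\le2/N_0$ satisfy (3) and (4).

*(c)* By Bertrand's postulate, choose a prime $q$ with $q^2\ge N_0\vee T$ and $q\lesssim\sqrt T$. Set
$$\delta^2=1/q,\qquad d=\big\lceil3T^{1/4}/\sqrt{\log T}\big\rceil,$$
so that $d/q\to0$. Let $\mathcal C$ be the set of maps $\mathbb F_q^2\to\mathbb F_q^3$ whose three components are polynomials of total degree at most $d$. Index the coordinates of $\varepsilon$ by $\mathbb F_q^2\times\mathbb F_q^3$.

For each affine line $\Gamma\subset\mathbb F_q^2$, and each map $R$ that is the restriction to $\Gamma$ of a member of $\mathcal C$, create one asset with
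$$h_{\Gamma,R}=q^{-1/2}\sum_{x\in\Gamma}e_{(x,R(x))}.$$
There are $q^2+q$ lines and at most $q^{3(d+1)}$ restrictions to each. Including $N_0$ assets with $h_j=0$, the logarithm of the number of assets is at most $(9/2+o(1))T^{1/4}\sqrt{\log T}$. They therefore fit in the universe.

Draw $Q$ uniformly from $\mathcal C$ and put
$$\phi=q^{-1}\sum_{x\in\mathbb F_q^2}e_{(x,Q(x))}.$$
Consider the $q^2+q\ge N_0$ assets $(\Gamma,Q|_\Gamma)$. Each has $h^\intercal\phi=q^{-1/2}=\delta$. The Gram matrix in (15) has entries $(|\Gamma\cap\Gamma'|-1)/q$, which vanish unless the lines are equal or parallel. The matrix is thus block diagonal, with blocks $\mathbb I_q-\iota\iota^\intercal/q$, and (15) holds.

It remains to check (16). Let $A$ be the number of points at which independent draws $Q$ and $\widetilde Q$ agree. The exponent in (16) is $4TA/q^3$. It is at most $4A/q$, and it is also at most $4\sqrt T$. We use three facts.

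1. ${\rm P}(Q=\widetilde Q)=q^{-3(d+1)(d+2)/2}\le q^{-3d^2/2}\le e^{-27\sqrt T/4}$.
2. If $Q\ne\widetilde Q$, then $A\le dq$, by the Schwartz–Zippel lemma.
3. ${\rm P}(A>d)\le q^{-(d+1)}$.

For the third fact, take any $d+1$ distinct points. A product of $d$ affine functions can be chosen to vanish at $d$ of them and not at the remaining one. The values of $Q-\widetilde Q$ at these points are therefore independent and uniform on $\mathbb F_q^3$. A union bound gives ${\rm P}(A>d)\le\binom{q^2}{d+1}q^{-3(d+1)}\le q^{-(d+1)}$.

Splitting the expectation into the cases $A\le d$, $d<A\le dq$ and $Q=\widetilde Q$, the left side of (16) is at most
$$e^{4d/q}+q^{-(d+1)}e^{4d}+e^{4\sqrt T-27\sqrt T/4}\to1.$$
In all three parts $\epsilon=\delta^2\gtrsim T^{-1/2}$, as required.

*(d)* Let $\epsilon=N_0^{-1/2}\gtrsim T^{-1/2}$, and let $v$, $z$ and the $u_i$ be independent standard normal variables. Put $g=v+z$. Take disjoint sets $I_1,I_2$ of $N_0$ assets, with returns $1+v+u_i$ on $I_1$, $1+\epsilon+v+u_i$ on $I_2$, and $u_i$ elsewhere.

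This law has two representations of the form (1). In one, $\gamma=1$ and $b=\epsilon\mathbf 1_{I_2}$. In the other, $\gamma=1+\epsilon$ and $b=-\epsilon\mathbf 1_{I_1}$. Both satisfy (3), with ${\rm Var}(m)=\gamma^2+1\le5$ and $\Phi=1+{\rm Var}(m)$. Their premia differ by $\epsilon$. ∎

### B.6 Proof of Proposition 2

Use (14) with scalar $\varepsilon$. Under $P_0$, let all $h_j=0$. Under $P_1$, take $\phi=1$, $\delta^2=T^{-1/2}$ and $h_j=\delta\mathbf 1\{j\in I_0\}$, where $I_0$ is a uniformly random set of size $N_0$. Condition (15) holds.

The path of $(v_0,y)$ has the same law in both cases, and we condition on it. A polynomial of degree at most $k$ in the data is then a polynomial of degree at most $k$ in $Y_{jt}=r_{jt}-1-v_{0t}$. Under $P_0$, $Y$ is standard normal. Under $P_1$, it is standard normal plus the signal $X_{jt}=h_j\varepsilon_t$.

In such a model, the projection of the likelihood ratio on polynomials of degree at most $k$ has squared norm ${\rm E}\sum_{i=0}^k\langle X,\widetilde X\rangle^i/i!$ (Kunisky, Wein and Bandeira, 2019). Here $\widetilde X$ is a conditionally independent copy of $X$. Averaging over the conditioning variables and using Cauchy–Schwarz,
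$$|{\rm E}_1F-{\rm E}_0F|^2\le{\rm Var}_0(F)\sum_{i=1}^k\frac{{\rm E}\langle X,\widetilde X\rangle^i}{i!}.$$

Now $\langle X,\widetilde X\rangle=|I_0\cap\widetilde I_0|\,W$, where $W=\delta^2\sum_t\varepsilon_t\widetilde\varepsilon_t$ is independent of the two sets. The products $\varepsilon_t\widetilde\varepsilon_t$ are i.i.d. and sub-exponential, with mean $2\delta^2$. By Bernstein's inequality, for $1\le i\le k\le T$,
$$({\rm E}|W|^i)^{1/i}\le2T\delta^4+C\delta^2(\sqrt{Ti}+i)\le C'\sqrt k.$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). The sum is therefore at most
$${\rm E}\exp\big(C'\sqrt k\,|I_0\cap\widetilde I_0|\big)-1\le\exp\big(N_0^2N^{-1}e^{C'\sqrt k}\big)-1.$$
Choose $c_0\le1$ with $C'\sqrt{c_0}\le1/4$. For $k\le c_0\log^2N$, the bound is at most $\exp(N^{-1/12})-1\to0$. ∎

### B.7 Technical Lemmas and Their Proofs

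**Lemma 1.** *Let $w\in\mathbb R^n$, let $B$ have $n$ rows and at most $p$ columns, let $C$ be positive semidefinite, and let $k\ge1$ be an integer. There is a vector $a$ with at most $k+2p+2$ nonzero entries such that $\|a\|_1=\|w\|_1$, $B^\intercal a=B^\intercal w$, and*
$$(a-w)^\intercal C(a-w)\le\frac{2\|w\|_1}{k}\sum_i|w_i|C_{ii}.$$

*Proof.* The case $w=0$ is trivial. By changing signs and rescaling, assume that $w\ge0$ and $\sum_iw_i=k$. We may also assume that all $C_{ii}>0$. The general case follows by adding $\epsilon\mathbb I$ to $C$ and passing to a convergent subsequence as $\epsilon\to0$.

Let $\chi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Then $0\le\chi(x)\le x$ for $x\ge0$. Let $a$ minimize the continuous function
$$F(x)=(x-w)^\intercal C(x-w)+2\sum_iC_{ii}\chi(x_i)$$
over the compact set $\{x\ge0:\sum_ix_i=k,\ B^\intercal x=B^\intercal w\}$. Then
$$(a-w)^\intercal C(a-w)\le F(a)\le F(w)\le2\sum_iw_iC_{ii},$$
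which is the required inequality.

At most $k$ coordinates of $a$ are positive integers. Let $E$ be the set of its noninteger coordinates. The vectors $h$ supported on $E$ with $\sum_ih_i=0$ and $B^\intercal h=0$ form a space of dimension at least $|E|-p-1$. Small moves along $\pm h$ are feasible, and $F$ is quadratic along them. Minimality gives $h^\intercal Ch\ge2\sum_iC_{ii}h_i^2$.

The matrix $(C_{ij}/\sqrt{C_{ii}C_{jj}})_{i,j\in E}$ therefore has at least $|E|-p-1$ eigenvalues of size at least $2$. It is positive semidefinite with trace $|E|$. Hence $2(|E|-p-1)\le|E|$, that is, $|E|\le2p+2$. ∎

**Lemma 2.** *Under Assumption A.1, let $\varepsilon$ and $D_x$, for $x$ in a fixed finite set $\mathcal W$, be affine functions of $(r,v,g)$ with $\|\varepsilon\|_{L^2}\lesssim1$ and ${\rm E}(\varepsilon D_x)=0$. Put $H=\log(T|\mathcal W|)$, and suppose that $H/T$ is below a small constant. Let $\widehat x$ minimize the mean of $(\varepsilon+D_x)^2$ over $T/6$ observations. With probability at least $1-8/T$,*
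$$\|D_{\widehat x}\|_{L^2}^2\lesssim\min_{x\in\mathcal W}\|D_x\|_{L^2}^2+H/T.$$
*If ${\rm E}\varepsilon=0$ and $\widehat x$ minimizes the sample variance of $\varepsilon+D_x$, the same bound holds with variances in place of squared norms.*

*Proof.* Let $\nu=C\sqrt{H/T}\le1/4$. By Bernstein's inequality, the sample mean of a product $XY$ of affine functions is within $\nu\|X\|_{L^2}\|Y\|_{L^2}$ of its expectation, with probability at least $1-2e^{-H}$. Apply this to the pairs $(D_x,D_x)$, $(\varepsilon,D_x)$, $(1,D_x)$ and $(1,\varepsilon)$, and take a union bound.

Subtract from the criterion the term that involves only $\varepsilon$. What remains differs from $\|D_x\|_{L^2}^2$ by at most
$$\nu\|D_x\|_{L^2}^2+2\nu\|\varepsilon\|_{L^2}\|D_x\|_{L^2}.$$
For the sample variance, first center each $D_x$, which does not change the criterion. Subtracting the squared sample mean then adds an error of the same form, with $\nu^2$ in place of $\nu$.

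In both cases the remainder lies between $\frac12\|D_x\|_{L^2}^2-C\nu^2$ and $\frac32\|D_x\|_{L^2}^2+C\nu^2$. Comparing $\widehat x$ with the best $x$ proves the lemma. ∎
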